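# Tight Delay Analysis of Max-Weight Queue Gradient Iterations in Time-Varying Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the max-weight queue (MWQ) power allocation is computed by gradient iterations, the channel and the queues move before the iterations converge. Chen and Lau bounded the resulting delay in a continuous-time, single-hop multiple-access model with Poisson arrivals and reflected Ornstein–Uhlenbeck fading. Their bound needs a large step size and an optimizer of bounded sensitivity. For the same model and algorithm, we remove both conditions and give explicit queue bounds that do not depend on the step size and cover the interior of the stability region. Under a load condition implied by their choice of peak power, we then find the exact leading term of the backlog and determine the power–delay tradeoff up to constant factors. For a receiver with a fixed number of links, at least two, whose fading rates are all of order $a$, the iterations need delay of order

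$$\frac{1+1/a}{\varepsilon}+\frac{a}{\kappa\,\varepsilon\max\{\Delta,\sqrt\varepsilon\}}$$

to come within a small $\varepsilon$ of the minimum average power. Here $\kappa$ is the step size and $\Delta$ is the smallest difference between two arrival rates. For fixed $a$ and $\kappa$, the delay is therefore $\Theta(\varepsilon^{-1})$ for distinct rates and $\Theta(\varepsilon^{-3/2})$ when two rates are equal.

## I. Introduction

A delay-aware power control policy must respond to both the channel state information (CSI) and the queue state information (QSI). The MWQ policy [2], [3] does so by maximizing the queue-weighted sum rate minus $V$ times the power. If this problem is solved exactly at every instant, the average power is within $O(1/V)$ of the minimum and the backlog is $O(V)$, also for finite-state Markov channels [4]. The backlog then stays near $V$ times a Lagrange multiplier [5].

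In practice the problem is solved iteratively. Xi and Yeh [6] showed that iterative power control remains throughput optimal when the channel gains are constant. ParandehGheibi et al. [7] bounded the distance between gradient iterates and a greedy rate allocation on a fading multiple-access channel, in terms of the maximum speed of fading. Yu and Neely [8] combined gradient steps with a queue drift argument for control with outdated state information.

The closest work is that of Chen and Lau [1], who let the CSI, the QSI and the MWQ gradient iterations evolve on one timescale. Their main result [1, Theorem 3 and Corollary 1] bounds the time-averaged expected longest queue, in their notation, by

$$L\big(2a_A(1+\gamma_h^2)+\gamma_q^2+\lambda_{\max}\big)+\frac{\overline\gamma_0}{a_A}+\frac{\overline\alpha_0\gamma_q^2\lambda_{\max}^2}{\kappa}+V2^{L\lambda_{\max}-1}\overline\sigma+\overline g. \tag{1}$$

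Here $a_A$ is the fading rate, $\gamma_h$ and $\gamma_q$ are assumed bounds on the sensitivity of the optimizer to the CSI and QSI, and $\overline g$ is not evaluated. The step size $\kappa$ must exceed a threshold that is inversely proportional to a strong concavity modulus. The later mixed-timescale analysis in [9] also assumes uniformly definite iteration maps and a smooth optimizer. We know of no matching lower bound for these iterations.

Three difficulties stand in the way of a sharp result.

- **Degenerate Objective:** When two queues at a receiver are equal, the MWQ objective is not strictly concave. Its maximizer can jump as the two channel gains cross, and the sensitivities are unbounded near such states.
- **Feedback through the Queues:** The optimizer depends on the queues, which in turn depend on all past tracking errors.
- **Converse for Tracking:** A large tracking error need not be costly, because the objective may be nearly flat. A lower bound must measure the loss in power itself.

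We compare the iterates with a reference trajectory of our own choosing, rather than with the instantaneous optimizer. This gives the following results for the model of [1].

1. For every step size and every fading rate, the iterations stabilize all arrival rates in the interior of the stability region. The queue bounds are explicit and do not contain $\kappa$ (Theorem 1).
2. Under Assumption 3, which holds in the setting of [1] at any receiver with two or more links, the backlog is $Vw^*+O(V^{2/3})$ on average, where $w^*$ is the Lagrange multiplier (Theorem 2).
3. Under the same assumption, the excess power and the delay are determined up to constant factors, jointly in $V$, $\kappa$, the fading rate and the separation of the arrival rates (Theorem 4). The tracking part of the lower bound holds for every policy whose power moves no faster in mean square, even a noncausal one (Theorem 3).

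Several ideas come from earlier work. The comparison inequality is the continuous-time form of Zinkevich's regret argument [10], combined with queue drift as in [8]. The description of the optimal allocation is due to Tse and Hanly [11]. Theorem 3(ii) is a version of the square-root converse of Berry and Gallager [12], extended to several users by Neely [13]. Tracking a diffusing target at limited effort is studied in [14], [15], and a balance similar to the one behind our exponent $2/3$ is known for transaction costs [16].

*Notations:* Logarithms $\log$ are to base 2, and $b=1/\ln2$. We write $\mathbf 1$ for the all-ones vector, $\mathbf e_l$ for a unit vector and $x^+=\max\{x,0\}$. For a process $X$, let $\langle X\rangle_T=\frac1T\int_0^T\mathbb EX(t)\,dt$. Its upper and lower limits as $T\to\infty$ are $\overline{\langle X\rangle}$ and $\underline{\langle X\rangle}$. For a function $\phi$ of the channel, $\|\phi\|_{L^r}$ is its norm under the stationary law.

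## II. System Model and the Minimum-Power Operating Point

This section gives the network model and the algorithm, and then describes the allocation that serves as the benchmark.

### A. Network Topology, CSI and QSI Models

In the network of [1], each flow uses one link, the power limits are per link, and different receivers use different bands. The dynamics therefore split across receivers. We treat one receiver with $L$ incoming links. For a network, the results apply to each receiver.

Let $g_l=|h_l|^2$ be the gain of link $l$, and let $p\in\mathcal P=[0,p_{\max}]^L$ be the power vector. The rate region is

$$\mathcal C(p,g)=\Big\{\mu\ge0:\ \sum_{l\in S}\mu_l\le f_S(p,g)\ \ \forall S\Big\},\qquad f_S(p,g)=\log\Big(1+\sum_{l\in S}g_lp_l\Big),$$

where $S$ ranges over the nonempty sets of links.

**Assumption 1 (CSI Model).** The $h_l$ are independent and stationary. Each follows $dh_l=-\frac12a_lh_l\,dt+\sqrt{a_l}\,d\mathsf W_l$, reflected radially at $|h_l|=h_0>0$, where $a_l>0$ and $\mathsf W_l$ is a complex Wiener process of unit variance.

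Put $g_0=h_0^2$, $a=\max_la_l$ and $a_{\min}=\min_la_l$. By Itô's formula,

$$dg_l=a_l(1-g_l)\,dt+\sqrt{2a_lg_l}\,dB_l+dv_l, \tag{2}$$

where $B_l$ is a real Brownian motion and $v_l$ increases only when $g_l=g_0$. In stationarity, $g_l-g_0$ is exponential with mean one. The process $g$ is reversible, and its semigroup $\mathsf T_t$ satisfies (Appendix A)

$$\|\mathsf T_t\phi\|_{L^2}\le e^{-a_{\min}t}\|\phi\|_{L^2}\quad\text{if }\mathbb E\phi(g)=0. \tag{3}$$

**Assumption 2 (Source Model).** The arrivals $N_l$ are Poisson processes of rates $\lambda_l>0$, independent of each other and of the CSI.

Write $\lambda(S)=\sum_{l\in S}\lambda_l$ and $\Lambda=\mathbf 1^T\lambda$. From a deterministic initial state, the queues evolve as

$$q(t)=q(0)+N(t)-\int_0^t\mu(s)\,ds. \tag{4}$$

Every feasible rate satisfies $\mu_l\le r_l:=\log(1+p_{\max}g_l)$. We set $R=\|r_l\|_{L^2}$.

**Definition 1 (Admissible Policy).** A policy is a pair of measurable processes $p(t)\in\mathcal P$ and $\mu(t)\in\mathcal C(p(t),g(t))$ for which $q(t)\ge0$. It need not be causal. It is *admissible* if $\mathbb E\|q(T)\|_1=o(T)$.

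### B. Queue Stability and the MWQ Iterations

The queues are *stable* if $\overline{\langle\|q\|_1\rangle}<\infty$. By (4), stability requires

$$\lambda(S)\le\mathbb Ef_S(p_{\max}\mathbf 1,g)\quad\forall S. \tag{5}$$

The region $\mathcal C(p,g)$ is a polymatroid, so a weighted sum rate is maximized by successive decoding in the order of the weights [11]. Equivalently,

$$W(p,q;g):=\max_{\mu\in\mathcal C(p,g)}q^T\mu=\sum_S\theta_S(q)f_S(p,g), \tag{6}$$

where $\theta_S(q)$ is the length of $\{s>0:\{l:q_l>s\}=S\}$. Each $\theta_S$ is Lipschitz. For $q\ge0$ we have $\sum_S\theta_S(q)=\|q\|_\infty$ and $\sum_S\theta_S(q)\lambda(S)=\lambda^Tq$.

The MWQ objective is $\mathcal L_V(p,q;g)=W(p,q;g)-V\mathbf 1^Tp$. It is concave in $p$, and $\mathcal L_V(p,q;g)=V\mathcal L_1(p,q/V;g)$.

**Definition 2 (MWQ Iterations [1]).** Given $\kappa>0$, $V>0$ and $p(0)\in\mathcal P$, the MWQ iterations consist of (4) and

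$$\dot p=\kappa\big[\nabla_p\mathcal L_V(p,q;g)\big]_p^{\mathcal P},\qquad \mu\in\arg\max_{\mu'\in\mathcal C(p,g)}q^T\mu', \tag{7}$$

where $[\cdot]_p^{\mathcal P}$ is the projection onto the tangent cone of $\mathcal P$ at $p$.

The inclusion for $\mu$ allows time sharing between decoding orders when queues tie, and lets an empty queue idle. The system has a unique solution, which is causal (Appendix A).

### C. The Minimum-Power Operating Point

The next assumption is used for the sharp results. Theorem 1 does not need it.

**Assumption 3 (Load and Fading Rates).** $L\ge2$, and for some $\xi\in(0,1]$,

$$\lambda_l\ge\xi\ \ \forall l,\qquad \Lambda\le\mathbb E\log(p_{\max}g_1)-\xi,\qquad a_{\min}\ge\xi a.$$

The peak power chosen in [1] satisfies $g_0p_{\max}\ge2^{\Lambda}$, and $\mathbb E\log g_1>\log g_0$. So when $L\ge2$, Assumption 3 holds there for some $\xi$.

Under Assumption 3, the letters $c$ and $C$, with or without subscripts, denote positive constants that **depend only on $L$, $g_0$, $p_{\max}$ and $\xi$**. We write $x\asymp y$ for $cy\le x\le Cy$. Let $\mathcal K$ be the set of rate vectors that satisfy the first two conditions with $\xi/2$ in place of $\xi$. For $w\ge0$, define

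$$\Phi(w;g)=\max_{p\ge0}\mathcal L_1(p,w;g),\qquad \overline\Phi(w)=\mathbb E\Phi(w;g).$$

**Lemma 1 (Structure of the Optimal Allocation).**

(a) There are measurable $u(w,g)\ge0$ and $m(w,g)\in\mathcal C(u(w,g),g)$ with $\Phi=w^Tm-\mathbf 1^Tu$ and $u_l\le bw_l$. Moreover, $\nabla\overline\Phi(w)=\mathbb Em(w,g)$, and this gradient is $C$-Lipschitz.

(b) For $\nu\in\mathcal K$, the equation $\nabla\overline\Phi(w)=\nu$ has a unique solution $w(\nu)$, and

$$c\le bw_l(\nu)\le2^{\mathbf 1^T\nu-\mathbb E\log g_1}<p_{\max}. \tag{8}$$

(c) On $\mathcal K$, $\|w(\nu)-w(\nu')\|_2\asymp\|\nu-\nu'\|_2$ and $|w_l(\nu)-w_k(\nu)|\asymp|\nu_l-\nu_k|$.

*Proof:* See Appendix B. ∎

Set $w^*=w(\lambda)$ and $P^*=\lambda^Tw^*-\overline\Phi(w^*)$. The upper and lower *excess power* of a policy are $\overline{\mathcal E}=\overline{\langle\mathbf 1^Tp\rangle}-P^*$ and $\underline{\mathcal E}=\underline{\langle\mathbf 1^Tp\rangle}-P^*$. Its *instantaneous loss* is

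$$\Gamma=\Phi(w^*;g)-w^{*T}\mu+\mathbf 1^Tp\ \ge\ \Phi(w^*;g)-\mathcal L_1(p,w^*;g)\ \ge\ 0. \tag{9}$$

An admissible policy has $\langle\mu\rangle_T\to\lambda$, and so

$$\underline{\mathcal E}=\underline{\langle\Gamma\rangle}\ge0. \tag{10}$$

Together with Theorem 2, this shows that $P^*$ is the infimum of the average power over admissible policies.

## III. Performance Analysis of the MWQ Iterations under Time-Varying Arrivals and Channels

Assumptions 1 and 2 are in force from now on. In this section, $(p,q)$ follows the MWQ iterations.

### A. Lyapunov Drift Relative to a Reference Trajectory

The first lemma charges the iterations only for the motion of a reference trajectory. Since $p$ has finite variation, the martingale part of that motion costs nothing.

**Lemma 2 (Drift Inequality).** For every càdlàg semimartingale $u(t)$ with values in $\mathcal P$,

$$\frac{\mathbb E\|q(T)\|_2^2}{2T}+\big\langle V\mathbf 1^Tp+\mathcal L_V(u,q;g)-\lambda^Tq\big\rangle_T\le\frac\Lambda2-\frac1{\kappa T}\,\mathbb E\!\int_0^Tp^Tdu+\frac1T\Big(\frac{\|q(0)\|_2^2}2+\frac{Lp_{\max}^2}\kappa\Big). \tag{11}$$

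**Lemma 3 (Correlation between QSI and CSI).** Let $\phi\in L^2$ have mean zero, and let $F$ be $K_F$-Lipschitz for $\|\cdot\|_1$. For all $t\ge0$,

$$\big|\mathbb E[F(q(t))\phi(g(t))]\big|\le\frac{K_F(LR+\Lambda)}{a_{\min}}\|\phi\|_{L^2},\qquad \big|\mathbb E[q_l(t)\phi(g(t))]\big|\le\frac{R}{a_{\min}}\|\phi\|_{L^2}.$$

*Proof:* Both lemmas are proved in Appendix C. ∎

### B. Queue Bounds for Every Step Size

A constant reference already gives stability. For $u\in\mathcal P$, define the worst-case slack and the average slack

$$s_{\rm w}(u)=\min_S\big[f_S(u,g_0\mathbf 1)-\lambda(S)\big],\qquad s_{\rm av}(u)=\min_S\frac{\mathbb Ef_S(u,g)-\lambda(S)}{|S|}.$$

**Theorem 1 (Stability of the MWQ Iterations).** Let $\kappa>0$, $V>0$ and $u\in\mathcal P$ be arbitrary.

(i) If $s_{\rm w}(u)>0$, then
$$\overline{\langle\|q\|_\infty\rangle}\le\frac{\Lambda/2+V\mathbf 1^Tu}{s_{\rm w}(u)}.$$

(ii) If $s_{\rm av}(u)>0$, then
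$$\overline{\langle\|q\|_1\rangle}\le\frac{\Lambda/2+V\mathbf 1^Tu+LR^2/a_{\min}}{s_{\rm av}(u)}.$$

In both cases $\mathbb E\|q(T)\|_2^2=O(T)$, so the iterations are admissible. In particular, the queues are stable whenever all inequalities in (5) are strict.

*Proof:* See Appendix D. ∎

**Corollary 1 (Queue Bound in the Setting of [1]).** Let $L\ge2$ and $p_{\max}\ge2^{L\lambda_{\max}}/h_0^2$, where $\lambda_{\max}=\max_l\lambda_l$. For all step sizes and fading rates,

$$\overline{\langle\|q\|_\infty\rangle}\le\frac\Lambda2+\frac{VL\,2^{L\lambda_{\max}}}{h_0^2}. \tag{12}$$

*Proof:* Take $u_l=2^{L\lambda_{\max}}/g_0$. We have $1+|S|2^{L\lambda_{\max}}\ge2^{1+|S|\lambda_{\max}}$, directly for $|S|\ge2$ and by the AM–GM inequality for $|S|=1$. Hence $s_{\rm w}(u)\ge1$. ∎

The expression (1) diverges for very slow and for very fast fading, whereas (12) is uniform in the fading rate. The proof of (12) does not use stationarity, so it holds from any initial channel state. The tracking error is at most $p_{\max}$ and $\mathbb E|h_l|$ is bounded, so the stability of the joint state in [1, Theorem 3] also follows.

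Under Assumption 3 we have $s_{\rm av}(p_{\max}\mathbf 1)\ge\xi/L$. Theorem 1(ii) then gives

$$\overline{\langle\|q\|_1\rangle}\le C(V+\sigma^2),\qquad\text{where }\sigma^2:=1+\frac1a. \tag{13}$$

### C. Leading Term of the Backlog

To approach $P^*$, the reference must follow the channel. The next lemma measures the cost of doing so.

**Lemma 4 (Drift of the Optimal Allocation).** Under Assumption 3, let $\nu\in\mathcal K$ have coordinates that differ pairwise by at least $\Delta'>0$. Then $u_l(w(\nu),g(t))$ is a continuous semimartingale. Its martingale part is square integrable, and its finite-variation part $A$ satisfies $\mathbb E\int_0^T|dA|\le CaT/\Delta'$.

*Proof:* See Appendix E. ∎

Define

$$\Delta=\min_{l\ne k}|\lambda_l-\lambda_k|,\qquad \Psi(\delta)=\frac{\delta}{\max\{\Delta,\delta^{1/3}\}},\qquad \eta=\frac{\sigma^2}V+\Psi\Big(\frac a{\kappa V}\Big). \tag{14}$$

Thus $\Psi(\delta)=\min\{\delta/\Delta,\delta^{2/3}\}$. This function is increasing, and $\Psi(t\delta)\ge t\Psi(\delta)$ for $0<t\le1$.

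**Theorem 2 (Backlog and Excess Power).** Under Assumption 3, if $V\ge\max\{\sigma^2,a/\kappa\}$, then

$$\overline{\langle\|q-Vw^*\|_1\rangle}\le CV\sqrt\eta,\qquad \overline{\mathcal E}\le C\eta. \tag{15}$$

*Proof:* See Appendix F. ∎

**Corollary 2 (Exact Coefficient of $V$).** Under Assumption 3, for fixed $a$, $\kappa$ and $\lambda$,

$$\overline{\langle\|q\|_\infty\rangle}=V\|w^*\|_\infty+O(V^{2/3})\qquad(V\to\infty).$$

The error is $O(V^{1/2})$ if the arrival rates are distinct.

This identifies, to leading order, the quantity that (1) bounds. By (8), $\|w^*\|_\infty\le(\ln2)\,e^{-\mathbb E\ln g_1}2^\Lambda$. Since $-\mathbb E\ln g_1$ is at most Euler's constant, $\|w^*\|_\infty<1.24\cdot2^\Lambda$ for every $h_0$.

## IV. Limits of Tracking and Tightness of the Delay Bound

We now show that both terms of $\eta$ are necessary. We first prove lower bounds for arbitrary policies and then apply them to the iterations.

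### A. Lower Bounds for Arbitrary Policies

**Theorem 3 (Converse Bounds).** Under Assumption 3, every admissible policy, causal or not, has the following properties.

(i) If $p$ is absolutely continuous and $\overline{\langle\|\dot p\|_2^2\rangle}\le K$, then
$$\underline{\mathcal E}\ge c\,\Psi\big(\min\{1,a^2/K\}\big).$$

(ii) If $\overline{\langle\|q-q^\circ\|_1\rangle}\le Q$ for some constant vector $q^\circ$, then
$$\underline{\mathcal E}\ge c\min\{1,\sigma^4/Q^2\}.$$

*Proof:* See Appendix G. ∎

Part (i) comes from the two links with the closest weights. When their marginal utilities are nearly equal, a small change in the channel calls for a large transfer of power between them. A trajectory of limited speed cannot complete the transfer in time.

### B. The Power–Delay Law of the MWQ Iterations

The next lemma bounds the speed of the iterations by an energy balance.

**Lemma 5 (Mean-Square Speed).** Under either hypothesis of Theorem 1,

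$$\overline{\langle\|\dot p\|_2^2\rangle}\le\kappa\Big(ba\,\overline{\langle\|q\|_\infty\rangle}+LR^2\Big).$$

*Proof:* See Appendix H. ∎

Following Little's law, we measure the average delay by $\overline{\langle\|q\|_1\rangle}/\Lambda$. For a given step size, let $D(\varepsilon)$ be its infimum over all $V>0$ for which the MWQ iterations have $\overline{\mathcal E}\le\varepsilon$.

**Theorem 4 (Tight Power–Delay Law).** Under Assumption 3, the following hold for all $\kappa>0$ and $a>0$.

(i) If $V\ge\max\{\sigma^2,a/\kappa\}$, the MWQ iterations satisfy

$$\underline{\mathcal E}\asymp\overline{\mathcal E}\asymp\frac{1+1/a}{V}+\min\Big\{\frac{a}{\kappa V\Delta},\Big(\frac a{\kappa V}\Big)^{2/3}\Big\}. \tag{16}$$

(ii) There is $\varepsilon_0>0$, depending only on $L$, $g_0$, $p_{\max}$ and $\xi$, such that for $0<\varepsilon\le\varepsilon_0$,

$$D(\varepsilon)\asymp\frac{1+1/a}{\varepsilon}+\frac{a}{\kappa\,\varepsilon\max\{\Delta,\sqrt\varepsilon\}}. \tag{17}$$

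*Proof:* See Appendix I. ∎

**Remark 1 (Interpretation).** In the range of part (i), the iterations have mean-square speed at most $C\kappa aV$. When the tracking term dominates (16), Theorem 3(i) shows that no admissible policy within this speed limit reduces the excess power by more than a constant factor, whatever its delay. The compensated algorithm of [1] feeds channel increments directly into the power, so it lies outside this class.

## V. Discussions

For fixed $a$, $\kappa$ and $\lambda$, Theorem 4 gives two regimes.

| Arrival rates at the receiver | Backlog | Excess power | Delay at excess power $\varepsilon$ |
|---|---|---|---|
| All distinct | $\Theta(V)$ | $\Theta(V^{-1})$ | $\Theta(\varepsilon^{-1})$ |
| Two equal | $\Theta(V)$ | $\Theta(V^{-2/3})$ | $\Theta(\varepsilon^{-3/2})$ |

With equal rates, as in the experiments of [1], the gradient iterations therefore lose the $[O(1/V),O(V)]$ tradeoff. Exact equality is not needed for this effect. The constants in (17) are uniform in $\Delta$, so the exponent $3/2$ applies throughout $\Delta^2\le\varepsilon\le\varepsilon_0$.

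Formula (17) also gives a design rule. Tracking changes the delay by only a constant factor exactly when $\kappa$ is at least of order $a^2/\big((1+a)\max\{\Delta,\sqrt\varepsilon\}\big)$.

The law describes the iterations (7). Other policies with unrestricted power changes can have smaller delay [12], [13]. As in the analysis of [1], time is continuous and the links have the same stationary gain distribution. We do not treat discretization error or track the dependence of the constants on $L$.

## VI. Conclusions

In the model of [1], the MWQ gradient iterations are throughput optimal for every step size and fading rate, without any sensitivity or strong concavity condition. Under Assumption 3, their backlog is $Vw^*$ to leading order, and their power–delay tradeoff is (17) up to constants. The cost of tracking is governed by $a/(\kappa V)$ and by the separation of the arrival rates.

## Appendix A: Channel Mixing and Well-Posedness

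The generator of (2) is $\phi\mapsto a_le^{g}(ge^{-g}\phi')'$, with a Neumann condition at $g_0$. It is symmetric for the density $e^{g_0-g}$ and has Dirichlet form $a_l\mathbb E[g\phi'(g)^2]$. The Laguerre Poincaré inequality states that $\operatorname{Var}\phi(X)\le\mathbb E[X\phi'(X)^2]$ for a unit exponential $X$ [17]. Apply it with $X=g_l-g_0\le g_l$. The spectral gap of $g_l$ is then at least $a_l$, and independence gives (3).

Extend $W$ to $q\in\mathbb R^L$ by (6), and fix a continuous channel path. Between arrivals, the iterations read

$$\dot p=\kappa\nabla_p\mathcal L_V-z,\qquad z\in N_{\mathcal P}(p),\qquad \dot q\in-\partial_qW, \tag{18}$$

where $N_{\mathcal P}$ is the normal cone. Apart from this cone, the right side is upper semicontinuous with nonempty compact convex values and linear growth. The existence theorem for differential variational inequalities [18, Ch. 5] therefore gives a solution. A maximizing rate has $\mu_l=0$ when $q_l<0$, so $q$ stays nonnegative. Wherever $p$ is differentiable, both $\pm\dot p$ are tangent to $\mathcal P$, so $z^T\dot p=0$. Hence (18) is equivalent to (7).

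Since $\mathcal L_V$ is concave in $p$ and convex in $q$, the quantity $\|p-p'\|_2^2/\kappa+\|q-q'\|_2^2$ is nonincreasing for any two solutions. The solution is thus unique and is determined by the past of $(g,N)$.

## Appendix B: Proof of Lemma 1

We use the marginal utilities of [11]. Put

$$\omega=bw,\qquad n_l=1/g_l,\qquad n_0=1/g_0,\qquad U_l(y)=\omega_ly-n_l\quad(0<y\le1).$$

The $n_l$ are independent, with density $\varphi(n)=n^{-2}e^{g_0-1/n}$ on $(0,n_0]$. This density is bounded, continuous and positive.

*Part (a).* Order the links so that $\omega_1\ge\dots\ge\omega_L$. For $p\ge0$, let $Y_l=(1+\sum_{k\le l}g_kp_k)^{-1}$, with $Y_0=1$. Then (6) gives

$$\mathcal L_1(p,w;g)=\sum_{l=1}^L\int_{Y_l}^{Y_{l-1}}U_l(y)\frac{dy}{y^2}\ \le\ \int_0^1\max_lU_l(y)^+\frac{dy}{y^2}. \tag{19}$$

Let $I_l$ be the interval on which $U_l$ is positive and largest, with identical lines ranked by index. Slopes increase with $y$ along an upper envelope, so these intervals occur in the order required in (19). The right side of (19) is therefore attained and equals $\Phi(w;g)$. The optimal powers and rates are

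$$u_l=n_l\int_{I_l}\frac{dy}{y^2},\qquad m_l=b\int_{I_l}\frac{dy}y. \tag{20}$$

Since $y\ge n_l/\omega_l$ on $I_l$, and the intervals together cover the set where some $U_l$ is positive,

$$u_l\le\omega_l,\qquad m_l\le\log^+(\omega_lg_l),\qquad \mathbf 1^Tm=\log^+\max_l\omega_lg_l. \tag{21}$$

For fixed $w$ and $y$, ties among $0,U_1(y),\dots,U_L(y)$ have probability zero. By dominated convergence,

$$\partial_l\overline\Phi(w)=\mathbb Em_l=b\int_0^1\Pr\Big(n_l<\omega_ly-\max_{k\ne l}U_k(y)^+\Big)\frac{dy}y.$$

Replacing $\omega$ by $\omega'$ changes this probability by at most $2y\|\omega-\omega'\|_\infty\sup\varphi$. So the gradient is Lipschitz.

*Part (b).* We first show that $\overline\Phi$ is strongly convex on each box $0<\omega_-\le\omega_l\le\omega_+$. Let $y_1=\min\{1,n_0/(4\omega_+)\}$ and $y\in[y_1/2,y_1]$. The $L$ events $\{n_l\le n_0/2<n_k\ \forall k\ne l\}$ are disjoint. On the $l$-th event, $\max_kU_k(y)^+=(\omega_ly-n_l)^+$. The expectation over that event has second derivative

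$$\Pr(n_1>n_0/2)^{L-1}\,y^2\varphi(\omega_ly)$$

in $\omega_l$, which is bounded away from zero. The contribution of all other pairs $(y,n)$ is convex. This proves strong convexity.

The function $\overline\Phi$ grows superlinearly, because $\Phi\ge\|w\|_\infty\log(1+g_0t)-t$ for every $t\ge0$. Hence $\nu^Tw-\overline\Phi(w)$ has a maximizer on $w\ge0$. By (21), $\partial_l\overline\Phi\le b\omega_l\mathbb Eg_1$. The maximizer is therefore interior, solves $\nabla\overline\Phi=\nu$, and has $\omega_l\ge\nu_l/(b\mathbb Eg_1)\ge c$. Strong convexity gives uniqueness. The last identity in (21) gives $\mathbf 1^T\nu\ge\log\omega_l+\mathbb E\log g_1$, which completes (8).

*Part (c).* The first claim follows from the Lipschitz gradient and from strong convexity on the box (8). The function $\overline\Phi$ is symmetric, so exchanging $\nu_l$ and $\nu_k$ exchanges $w_l$ and $w_k$. Applying the first claim to this exchange gives the second. ∎

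## Appendix C: Proofs of Lemmas 2 and 3

*Lemma 2.* By (4) and the identity $q^T\mu=\mathcal L_V(p,q;g)+V\mathbf 1^Tp$,

$$\tfrac12\mathbb E\|q(T)\|_2^2-\tfrac12\|q(0)\|_2^2=\mathbb E\int_0^T\Big(\lambda^Tq+\frac\Lambda2-\mathcal L_V(p,q;g)-V\mathbf 1^Tp\Big)dt.$$

Concavity, (18) and $z^T(u-p)\le0$ give

$$\mathcal L_V(u,q;g)-\mathcal L_V(p,q;g)\le\nabla_p\mathcal L_V(p,q;g)^T(u-p)\le\frac1\kappa\dot p^T(u-p).$$

As $p$ is absolutely continuous, integration by parts has no covariation term:

$$\int_0^T\dot p^T(u-p)\,dt=\Big[p^Tu-\tfrac12\|p\|_2^2\Big]_0^T-\int_0^Tp^Tdu.$$

The expression in brackets has absolute value at most $Lp_{\max}^2/2$ at each endpoint. Combining the three displays proves (11).

*Lemma 3.* Write $F(q(t))-F(q(0))$ as the integral of its derivative between arrivals plus the sum of its jumps. The derivative is at most $K_F\sum_lr_l$ in absolute value, and each jump is at most $K_F$. Given the whole channel path, $N$ is still Poisson and $q(s-)$ is predictable. We may therefore replace $dN_l$ by $\lambda_l\,ds$ when taking the expectation against $\phi(g(t))$. This gives an adapted process $\chi$ with $(\mathbb E\chi(s)^2)^{1/2}\le K_F(LR+\Lambda)$ such that

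$$\mathbb E[F(q(t))\phi(g(t))]=\int_0^t\mathbb E[\chi(s)\phi(g(t))]\,ds=\int_0^t\mathbb E\big[\chi(s)(\mathsf T_{t-s}\phi)(g(s))\big]ds.$$

The Cauchy–Schwarz inequality and (3) give the first bound. For $F(q)=q_l$, the term $N_l(t)$ is independent of $g$ and contributes zero. We may then take $\chi=-\mu_l$, which gives the second bound. ∎

## Appendix D: Proof of Theorem 1

For constant $u$, (11) gives

$$\frac{\mathbb E\|q(T)\|_2^2}{2T}+\big\langle W(u,q;g)-\lambda^Tq\big\rangle_T\le\frac\Lambda2+V\mathbf 1^Tu+O(1/T). \tag{22}$$

In case (i), (6) and $g_l\ge g_0$ give

$$W(u,q;g)-\lambda^Tq=\sum_S\theta_S(q)\big(f_S(u,g)-\lambda(S)\big)\ge s_{\rm w}(u)\|q\|_\infty.$$

In case (ii), the vector $\lambda+s_{\rm av}(u)\mathbf 1$ lies in the polymatroid with rank function $\mathbb Ef_S(u,g)$. It is thus dominated by a convex combination of the greedy vertices. Each such vertex is the mean of the successive decoding rates for one fixed order. The same combination of orders gives $\widetilde m(g)\in\mathcal C(u,g)$ with $\mathbb E\widetilde m\ge\lambda+s_{\rm av}(u)\mathbf 1$. Since $W\ge q^T\widetilde m$ and $\|\widetilde m_l-\mathbb E\widetilde m_l\|_{L^2}\le R$, Lemma 3 yields

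$$\mathbb E\big[W(u,q;g)-\lambda^Tq\big]\ge s_{\rm av}(u)\,\mathbb E\|q\|_1-\frac{LR^2}{a_{\min}}.$$

Substituting either estimate in (22) gives the queue bound and $\mathbb E\|q(T)\|_2^2=O(T)$. For the last assertion, take $u=p_{\max}\mathbf 1$ in (ii). ∎

## Appendix E: Proof of Lemma 4

Consider integrable functions $F$ for which $F(g(t))$ is a continuous semimartingale with square-integrable martingale part. Let $[F]$ be the least number such that the finite-variation part $A$ satisfies $\mathbb E\int_0^T|dA|\le[F]T$ for all $T$. This is a seminorm. We claim that

$$[\psi\circ F]\le2K_\psi[F]\quad\text{for convex, }K_\psi\text{-Lipschitz }\psi. \tag{23}$$

Let $X(t)=F(g(t))$. The Itô–Tanaka formula [19, Ch. VI, Theorem 1.1] states that

$$\psi(X(T))=\psi(X(0))+\int_0^T\psi'_-(X)\,dX+A^\psi(T)$$

for a continuous increasing process $A^\psi$. By stationarity, $\mathbb EA^\psi(T)=-\mathbb E\int_0^T\psi'_-(X)\,dA\le K_\psi[F]T$. This proves (23). In particular, the maximum and the minimum of $F_1$ and $F_2$ have seminorm at most $3([F_1]+[F_2])$.

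Taking expectations in (2) gives $\mathbb Ev_l(T)=a_lg_0T$, so $[g_l]\le Ca$. For $k\ne l$,

$$d\Big(\frac{g_l}{g_k}\Big)=\frac{dg_l}{g_k}-\frac{g_l\,dg_k}{g_k^2}+\frac{2a_kg_l}{g_k^2}\,dt.$$

Since $g_k\ge g_0$ and $g_l$ is independent of $v_k$, we also get $[g_l/g_k]\le Ca$.

Let $\omega=bw(\nu)$ and $z_{lk}=(1-g_l/g_k)/(\omega_l-\omega_k)$. By Lemma 1(c), $[z_{lk}]\le Ca/\Delta'$. The lines $U_l$ and $U_k$ cross at $y=n_lz_{lk}$. With $\psi_l(x)=1/\max\{x,1/\omega_l\}$, formula (20) becomes

$$u_l=\Big(\psi_l\big(\max\{0,\ z_{lk}:\omega_k<\omega_l\}\big)-\psi_l\big(\min\{g_l,\ z_{lk}:\omega_k>\omega_l\}\big)\Big)^+.$$

Both $\omega_l^2(x-1/\omega_l)^+$ and $\psi_l(x)+\omega_l^2(x-1/\omega_l)^+$ are convex and $\omega_l^2$-Lipschitz. Hence $[\psi_l\circ F]\le4p_{\max}^2[F]$. Applying these rules to the formula for $u_l$, and using $\Delta'\le C$, gives $[u_l]\le Ca/\Delta'$. ∎

## Appendix F: Proof of Theorem 2

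Put $\zeta=\sigma^2/V\le1$ and $\delta=a/(\kappa V)\le1$, so that $\eta\le2$. Let $\rho=\xi\sqrt\eta/6$ and $x=q/V-w^*$. The reference will mix finitely many optimal allocations whose mean rates are well separated and push $x$ towards zero.

*Step 1: The reference.* For $j\in\{0,\pm1,\dots,\pm L\}$, set $\widehat\lambda^0=\lambda$ and $\widehat\lambda^{\pm l}=\lambda\pm\rho\mathbf e_l$. Obtain $\lambda^j$ by adding $i\rho/(2L^2)$ to the $i$-th smallest coordinate of $\widehat\lambda^j$, for $i=1,\dots,L$, with ties broken arbitrarily. Then $\lambda^j\in\mathcal K$ and $\|\lambda^j-\widehat\lambda^j\|_\infty\le\rho/(2L)$. The coordinates of $\lambda^j$ differ pairwise by at least

$$(\Delta-\rho)^++\frac\rho{2L^2}\ge\frac{\max\{\Delta,\rho\}}{2L^2}. \tag{24}$$

Let $w^j=w(\lambda^j)$, $u^j=u(w^j,g)$ and $m^j=m(w^j,g)$. By Lemma 1, $u^j\in\mathcal P$ and $\mathbb Em^j=\lambda^j$. Define

$$\alpha_0(x)=\frac\rho{\rho+\|x\|_1},\qquad \alpha_{\pm l}(x)=\frac{(\pm x_l)^+}{\rho+\|x\|_1},\qquad u(t)=\sum_j\alpha_j(x(t))\,u^j(g(t)).$$

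The weights sum to one, so $u(t)\in\mathcal P$. Their partial derivatives are at most $2/(\rho+\|x\|_1)$ in absolute value. Thus, for $\|\cdot\|_1$, each $\alpha_j$ is $(2/\rho)$-Lipschitz and each $\alpha_j(x)x_l$ is $3$-Lipschitz.

*Step 2: The cost of its motion.* We have $du=\sum_j\alpha_j\,du^j+\sum_ju^j\,d\alpha_j$. The martingale parts contribute nothing to $\mathbb E\int p^Tdu$. The expected variation of $q$ on $[0,T]$ is at most $(\Lambda+LR)T$. Lemma 4 and (24) therefore give

$$-\frac1{\kappa VT}\,\mathbb E\int_0^Tp^Tdu\le\frac C{\kappa V}\Big(\frac a{\max\{\Delta,\rho\}}+\frac1{V\rho}\Big)\le C\Big(\frac\delta{\max\{\Delta,\rho\}}+\frac{\delta\zeta}\rho\Big)\le C\Psi(\delta). \tag{25}$$

For the first term in the last step, use $\rho\ge c\sqrt{\Psi(\delta)}$ and $\max\{\Delta,\sqrt{\Psi(\delta)}\}=\max\{\Delta,\delta^{1/3}\}$. For the second, use $\zeta/\rho\le C$ and $\delta\le C\Psi(\delta)$.

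*Step 3: Its objective value.* Let $\Gamma^j=\Phi(w^*;g)-w^{*T}m^j+\mathbf 1^Tu^j\ge0$. By Lemma 1(a) and (c),

$$\mathbb E\Gamma^j=\overline\Phi(w^*)-\overline\Phi(w^j)-(w^*-w^j)^T\nabla\overline\Phi(w^j)\le C\rho^2.$$

Concavity in the power and $m^j\in\mathcal C(u^j,g)$ give

$$\mathcal L_1(u,q/V;g)\ge\sum_j\alpha_j\big((w^*+x)^Tm^j-\mathbf 1^Tu^j\big)\ge\Phi(w^*;g)-\sum_j\Gamma^j+\sum_j\alpha_jx^Tm^j.$$

As a function of $q$, $\alpha_j(x)x_l$ is $(3/V)$-Lipschitz. By Lemma 3, replacing each $m^j$ by $\lambda^j$ changes the expectation of the last sum by at most $C/(aV)\le C\zeta$. Also,

$$\sum_j\alpha_jx^T(\lambda^j-\lambda)\ge\frac{\rho\|x\|_2^2}{\rho+\|x\|_1}-\frac\rho{2L}\|x\|_1\ge\frac\rho{2L}\|x\|_1-\frac{\rho^2}L,$$

because $\|x\|_2^2\ge\|x\|_1^2/L$ and $t^2/(\rho+t)\ge t-\rho$. Therefore

$$\mathbb E\big[\mathcal L_1(u,q/V;g)-\lambda^Tq/V\big]\ge-P^*+\frac\rho{2L}\mathbb E\|x\|_1-C(\rho^2+\zeta). \tag{26}$$

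*Step 4: Conclusion.* Divide (11) by $V$ and insert (25) and (26). This gives

$$\langle\mathbf 1^Tp\rangle_T-P^*+\frac\rho{2L}\langle\|x\|_1\rangle_T\le C\eta+O(1/T).$$

Hence $\overline{\mathcal E}\le C\eta$. The iterations are admissible by Theorem 1, so $\underline{\mathcal E}\ge0$ by (10). It follows that $\overline{\langle\|x\|_1\rangle}\le C\eta/\rho\le C\sqrt\eta$. ∎

## Appendix G: Proof of Theorem 3

### Part (i)

We use the notation of Appendix B with $\omega=bw^*$, in decreasing order. By (8), $\omega_-\le\omega_l\le\omega_+$ for positive constants $\omega_\pm$. Choose $j$ to minimize $\Delta_\omega=\omega_j-\omega_{j+1}$. By Lemma 1(c), $\Delta_\omega\asymp\Delta$.

*Step 1: Reduction to two links.* Set

$$y_0=\min\Big\{\frac12,\frac{n_0}{8\omega_+}\Big\},\qquad \beta=\omega_-y_0,\qquad d=\frac\beta{4\omega_+},\qquad J=[y_0,y_0+d].$$

Call a channel state *good* if

- $n_l\ge\beta/16$ for all $l$;
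- $n_l\le\omega_ly_0$ for $l\in\{j,j+1\}$;
- $n_k\ge n_0/4$ for all other $k$.

In a good state, $U_j$ and $U_{j+1}$ are nonnegative on $J$, and all other $U_k$ are nonpositive there. On the left side of (19), a point $y>Y_j$ is assigned to a link of index at most $j$. A point $y<Y_j$ is assigned to a link of larger index or to no link. For $y\in J$, the utility collected is thus at most $U_j(y)$ in the first case and at most $U_{j+1}(y)$ in the second. Since $y^{-2}\ge1$, (9) gives

$$\Gamma\ge\int_{J\cap(0,Y_j)}(U_j-U_{j+1})^+dy+\int_{J\cap(Y_j,1]}(U_{j+1}-U_j)^+dy. \tag{27}$$

*Step 2: An event on which the preferred link changes.* Let $0<s\le\beta/100$, $\tau=s^2/a$ and $\rho=\max\{\Delta_\omega,s\}\le\omega_+$. Let $\chi\in(0,1]$ be a constant, to be fixed in Step 3. Primes denote values at time $t+\tau$, and unprimed quantities are taken at time $t$. Let $\mathcal A$ be the event that

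$$n_k\in\Big[\frac{n_0}2,\frac{3n_0}4\Big]\ (k\ne j,j+1),\quad n_{j+1}\in\Big[\frac\beta4,\frac\beta2\Big],\quad n_j-n_{j+1}\in\Big[\Delta_\omega y_0-2s,\ \Delta_\omega\Big(y_0+\frac d2\Big)-s\Big], \tag{28}$$

and

$$n'_{j+1}-n_{j+1}\in[-6s,-5s],\qquad |n'_k-n_k|\le\chi s\ \ (k\ne j+1). \tag{29}$$

Condition (28) implies $\beta/8\le n_j\le\omega_jy_0-3\beta/8$, and it places every $n_l$ in $[\beta/8,3n_0/4]$. Since $6s\le\beta/16$, both channel states are good on $\mathcal A$.

The density $\varphi$ is bounded below on $[\beta/8,3n_0/4]$. The last interval in (28) has length $s+\Delta_\omega d/2$. So (28) has probability at least $c\rho$.

Inside $(0,n_0)$, the process $n_l$ is a diffusion with smooth coefficients and variance rate $2a_ln_l^3$. Given the state at time $t$, the increments $(n_l'-n_l)/s$ are independent. As $s\to0$, they converge in law to centered Gaussians of variance $2(a_l/a)n_l^3$, uniformly for $n_l\in[\beta/8,3n_0/4]$ and $a_l/a\in[\xi,1]$. For fixed $\chi$, the conditional probability of (29) is thus bounded below when $s$ is small. Hence there is a constant $s_0>0$ such that

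$$\Pr(\mathcal A)\ge c\rho\qquad\text{for }s\le s_0. \tag{30}$$

*Step 3: The loss on this event.* We have $U_j(y)-U_{j+1}(y)=\Delta_\omega y-(n_j-n_{j+1})$. By (28), this difference lies in $[s,2s]$ at some $\widehat y\in[y_0,y_0+d/2]$. Let $\ell=ds/(2\rho)$ and $I=[\widehat y,\widehat y+\ell]\subset J$. Since $\Delta_\omega\ell\le s$, the difference lies in $[s,3s]$ on $I$. By (29), $U'_{j+1}-U'_j\ge s$ on $I$. Applying (27) at both times gives

$$\Gamma+\Gamma'\ge s\big(|I\cap(0,Y_j)|+|I\cap(Y'_j,1]|\big)\ge s\big(\ell-|Y'_j-Y_j|\big).$$

The quantity $Y_j$ does not involve $g_{j+1}$, and all gains are at most $16/\beta$. So (29) gives $|Y'_j-Y_j|\le C_1(\|p'-p\|_2+\chi s)$, with $C_1$ independent of $\chi$. Fix $\chi=\min\{1,d/(4C_1\omega_+)\}$, so that $C_1\chi s\le\ell/2$. Using $C_1x\le\ell/4+C_1^2x^2/\ell$, we obtain

$$\Gamma+\Gamma'+\frac{2C_1^2\rho}d\|p'-p\|_2^2\ge\frac{ds^2}{8\rho}\,1_{\mathcal A}.$$

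This inequality holds on every sample path, so causality plays no role.

*Step 4: Averaging.* We have $\|p'-p\|_2^2\le\tau\int_t^{t+\tau}\|\dot p\|_2^2$. Take expectations and average over $t$. By (10) and (30),

$$2\underline{\mathcal E}\ge cs^2-C\rho\tau^2K\ge s^2\Big(c-C\,\frac{\max\{\Delta,s\}\,s^2}\delta\Big),\qquad \delta:=\min\{1,a^2/K\}.$$

Choose $s^2=c_1\Psi(\delta)$ with $c_1\le1$. Then $s\le\sqrt{c_1}\,\delta^{1/3}$, so the last fraction is at most $c_1$. For a small enough constant $c_1$, we have $s\le s_0$ and the bracket is at least $c/2$. This proves (i).

### Part (ii)

Let $\phi(g)=\mathbf 1^Tm(w^*,g)=\log^+\max_l\omega_lg_l$, which has mean $\Lambda$. For $H\ge\sigma^2$, define

$$Z=\mathbf 1^T\big(N(t+H)-N(t)\big)-\int_t^{t+H}\phi(g(s))\,ds.$$

*Step 1: Fluctuations of $Z$.* The variance of $\phi$ is positive and continuous in $\omega$, so it is at least $c$ on the box (8). The Dirichlet form of $\phi$ is at most $ab^2/g_0$. By the spectral theorem and $e^{-x}\ge(1-x)^+$,

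$$\operatorname{Cov}\big(\phi(g(0)),\phi(g(s))\big)\ge(c-Cas)^+.$$

Since $aH\ge1$ and $N$ is independent of $g$, it follows that $\mathbb EZ^2\ge\Lambda H+cH/a\ge c\sigma^2H$.

Let $\widetilde\phi=\phi-\Lambda$ and $t_1\le t_2\le t_3\le t_4$. The Markov property, Hölder's inequality and (3) give

$$\Big|\mathbb E\prod_{i=1}^4\widetilde\phi(g(t_i))\Big|\le\|\widetilde\phi\|_{L^6}^3\|\widetilde\phi\|_{L^2}\,e^{-a_{\min}(t_4-t_3)}.$$

By reversibility, the same bound holds with $t_2-t_1$ in the exponent. Integrating the geometric mean of the two bounds gives $\mathbb E(\int_0^H\widetilde\phi\,ds)^4\le CH^2/a^2$. The centered Poisson term has fourth moment at most $CH^2$, because $H\ge1$. Thus $\mathbb EZ^4\le C\sigma^4H^2$, and Hölder's inequality yields

$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge c_2\sigma\sqrt H. \tag{31}$$

*Step 2: The cost of absorbing them.* For $0<\rho\le\min_lw_l^*$, put

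$$\Gamma^\pm=\Phi(w^*\pm\rho\mathbf 1;g)-\Phi(w^*;g)\mp\rho\phi(g).$$

By Lemma 1(a), $\Gamma^\pm\ge0$ and $\mathbb E\Gamma^\pm\le C\rho^2$. Since $\Phi(w;g)\ge w^T\mu-\mathbf 1^Tp$ for all $w\ge0$, we have $\Gamma\ge\pm\rho(\mathbf 1^T\mu-\phi)-\Gamma^\pm$ for both signs. Integrate, use (4), and take the better sign on each sample path:

$$\int_t^{t+H}\Gamma\,ds\ge\rho\,\big|Z-\mathbf 1^T(q(t+H)-q(t))\big|-\int_t^{t+H}(\Gamma^++\Gamma^-)\,ds.$$

Take expectations and average over $t$. By (10) and (31),

$$H\underline{\mathcal E}\ge\rho\big(c_2\sigma\sqrt H-2Q\big)-C\rho^2H.$$

Choose $\sqrt H=\max\{\sigma,4Q/(c_2\sigma)\}$ and $\rho=c_3\sigma/\sqrt H\le c_3$, with $c_3$ small. Then $\underline{\mathcal E}\ge c\sigma^2/H\ge c\min\{1,\sigma^4/Q^2\}$. ∎

## Appendix H: Proof of Lemma 5

Each $\theta_S(q(t))$ has finite variation, and each $f_S(p(t),g(t))$ is a continuous semimartingale. By (6) and the product rule,

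$$d\mathcal L_V=\nabla_p\mathcal L_V^T\dot p\,dt+\sum_S\theta_S\,d_gf_S+\sum_Sf_S\,d\theta_S,$$

where $d_g$ is the Itô differential in $g$ with $p$ held fixed.

The first term equals $\|\dot p\|_2^2\,dt/\kappa$, by (18) and $z^T\dot p=0$.

For the second term, let $\pi_l=g_lp_l/(1+\sum_{k\in S}g_kp_k)$ for $l\in S$, so that $\sum_{l\in S}\pi_l\le1$. By (2), the drift of $d_gf_S$ is

$$b\sum_{l\in S}a_l\Big(\frac{\pi_l(1-\pi_l)}{g_l}-\pi_l\Big)\ge-ba.$$

The reflection terms are nonnegative, and the Brownian integrands of $f_S$ are bounded. So the second term is at least $-ba\|q\|_\infty dt$ plus a martingale increment.

The third term is the change of $W$ caused by $q$. It is nonnegative at arrivals, because $W$ is nondecreasing in $q$. Between arrivals it is at least $-\sum_lr_l\mu_l\,dt\ge-\sum_lr_l^2\,dt$, because $W$ is $r_l$-Lipschitz in $q_l$.

Taking expectations,

$$\frac1\kappa\langle\|\dot p\|_2^2\rangle_T\le ba\langle\|q\|_\infty\rangle_T+LR^2+\frac{\mathbb E\mathcal L_V(T)-\mathbb E\mathcal L_V(0)}T.$$

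By Theorem 1, $\mathbb E\mathcal L_V(T)\le\sum_l\mathbb E[q_l(T)r_l(T)]=O(\sqrt T)$. Letting $T\to\infty$ completes the proof. ∎

## Appendix I: Proof of Theorem 4

Write $\zeta=\sigma^2/V$ and $\delta=a/(\kappa V)$. If $V\ge\sigma^2$, then $aV\ge1$, and (13) and Lemma 5 give $\overline{\langle\|\dot p\|_2^2\rangle}\le C\kappa aV$. By Theorem 3(i),

$$\underline{\mathcal E}\ge c\,\Psi(\min\{1,\delta\})\qquad\text{whenever }V\ge\sigma^2. \tag{32}$$

*Part (i).* The upper bound is Theorem 2. If $\Psi(\delta)\ge\eta/2$, the lower bound is (32). Otherwise $\zeta\ge\eta/2$. By (15), Theorem 3(ii) applies with $q^\circ=Vw^*$ and $Q=CV\sqrt\eta$. It gives $\underline{\mathcal E}\ge c\zeta^2/\eta\ge c\eta/4$.

*Part (ii).* Let $G(\varepsilon)$ be the right side of (17). Multiplying $\varepsilon$ by a constant changes $G$ by at most a constant factor. Also,

$$\Psi(\delta)\le\varepsilon\iff\delta\le\varepsilon\max\{\Delta,\sqrt\varepsilon\}. \tag{33}$$

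For the upper bound, take $V=G(c_4\varepsilon)$ with a small constant $c_4$. Then $\zeta\le1$ and $\delta\le1$, and $\eta\le2c_4\varepsilon$ by (33). Theorem 2 gives $\overline{\mathcal E}\le\varepsilon$, and (13) bounds the delay by $CG(\varepsilon)$.

For the lower bound, let $V>0$ be any value for which $\overline{\mathcal E}\le\varepsilon\le\varepsilon_0$. Theorem 3(ii) with $q^\circ=0$, together with (13), gives $\varepsilon\ge c\sigma^4/(V+\sigma^2)^2$. For small $\varepsilon_0$, this forces $V\ge\sigma^2$. Since $\Psi(1)\ge c$, (32) then forces $\delta\le1$.

Part (i) now applies and gives $\eta\le C\varepsilon$. By (14) and (33), $V\ge cG(\varepsilon)$. Finally, (8) and (15) give

$$\overline{\langle\|q\|_1\rangle}\ge V\big(\|w^*\|_1-C\sqrt\varepsilon\big)\ge cV$$

for small $\varepsilon_0$. Since $\Lambda\le C$, we conclude that $D(\varepsilon)\ge cG(\varepsilon)$. ∎

## References

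[1] J. Chen and V. K. N. Lau, "Delay analysis of max-weight queue algorithm for time-varying wireless adhoc networks – control theoretical approach," arXiv:1209.5037, 2012.

[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, vol. 37, no. 12, 1992.

[3] M. J. Neely, "Energy optimal control for time-varying wireless networks," *IEEE Trans. Inf. Theory*, vol. 52, no. 7, 2006.

[4] L. Huang and M. J. Neely, "Max-weight achieves the exact $[O(1/V),O(V)]$ utility-delay tradeoff under Markov dynamics," arXiv:1008.0200, 2010.

[5] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," *IEEE Trans. Autom. Control*, vol. 56, no. 4, 2011.

[6] Y. Xi and E. M. Yeh, "Throughput optimal distributed control of stochastic wireless networks," arXiv:cs/0609106, 2006.

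[7] A. ParandehGheibi, A. Eryilmaz, A. Ozdaglar, and M. Médard, "On resource allocation in fading multiple access channels – an efficient approximate projection approach," arXiv:0810.1234, 2008.

[8] H. Yu and M. J. Neely, "Learning aided optimization for energy harvesting devices with outdated state information," arXiv:1801.03572, 2018.

[9] J. Chen and V. K. N. Lau, "Convergence analysis of mixed timescale cross-layer stochastic optimization," arXiv:1305.0153, 2013.

[10] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[11] D. N. C. Tse and S. V. Hanly, "Multiaccess fading channels – Part I: Polymatroid structure, optimal resource allocation and throughput capacities," *IEEE Trans. Inf. Theory*, vol. 44, no. 7, 1998.

[12] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, no. 5, 2002.

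[13] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, vol. 53, no. 9, 2007.

[14] J. Cai, M. Rosenbaum, and P. Tankov, "Asymptotic lower bounds for optimal tracking: A linear programming approach," *Ann. Appl. Probab.*, vol. 27, no. 4, pp. 2455–2514, 2017.

[15] M. Nutz and M. Voss, "The convergence rate of stochastic tracking with application to optimal execution," arXiv:2608.29468, 2026.

[16] L. C. G. Rogers, "Why is the effect of proportional transaction costs $O(\delta^{2/3})$?" in *Mathematics of Finance*, Contemp. Math., vol. 351, 2004.

[17] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[18] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Springer, 1984.

[19] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.
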